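\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\def\N{{\mathbb N}}
\def\Z{{\mathbb Z}}
\def\R{{\mathbb R}}
\def\II{{\mathbb I}}
\def\cB{{\mathcal B}}
\def\cF{{\mathcal F}}
\def\cI{{\mathcal I}}

\title{Sharp convergence rates in the ergodic decomposition\\ of asymptotically mean stationary sources and fields}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An asymptotically mean stationary (AMS) source with values in a standard space is a mixture of ergodic AMS sources. We determine how fast these components approach their stationary means, given how fast the source does. Distances are taken in total variation, and the results hold for one-sided and two-sided fields of any dimension $d$, averaged over cubes. We add a strong $L_1$ maximal inequality to the decomposition theorem and derive from it a necessary and sufficient series test for the transfer of rates. For example, a rate $n^{-\alpha}$ with $0<\alpha<d$ gives the rate $n^{-\alpha}(\log n)^\beta$ for almost every component if $\beta>1$. For $\beta=1$ this fails for a binary source, in whatever way that source is written as a mixture of ergodic AMS sources.
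\end{abstract}

\section{Introduction}

The aim of this paper is to make the ergodic decomposition of asymptotically mean stationary (AMS) sources quantitative, with the best possible almost sure rates.

Gray and Davisson \cite{GD} brought the ergodic decomposition of stationary sources into information theory, where it serves to remove ergodicity assumptions from coding theorems. Gray and Kieffer \cite{GK} developed the theory of the larger class of AMS sources. For these, only the averages of the shifted distributions are required to converge. Two-sided AMS sources were decomposed by Gray and Saadat \cite{GS}. Sch\"onhuth \cite{Sch} settled the general case: if $P$ is AMS for a measurable transformation of a standard space, then its conditional probabilities $P_\omega$ given the invariant events are almost surely ergodic and AMS. He also showed that the total variation distance $\Delta_n(P)$ between the $n$th average and its limit tends to zero.

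Sch\"onhuth's theorem thus says that $\Delta_n(P)\to0$ implies $\Delta_n(P_\omega)\to0$ almost surely. It gives no information on the speed. Yet it is $P$ for which one has a model, and possibly an estimate of $\Delta_n$ (see \cite{RR} for Markov chains), while an observed sequence is governed by a single component. We prove the following for $d$ commuting measurable transformations of a standard space, averaged over cubes.
\begin{enumerate}
\item The expectation of $\sup_{m\ge n}\Delta_m(P_\omega)$ is at most $C\sup_{m\ge n}\Delta_m(P)$, where $C$ depends only on $d$.
\item For two rates $\varepsilon,\delta$ (Definition~\ref{d.rate}), the bound $\Delta_n(P)=O(\varepsilon_n)$ forces $\Delta_n(P_\omega)=O(\delta_n)$ almost surely if and only if an explicit series converges.
\item If the series diverges, there is a binary counterexample for which no other representation as a mixture of ergodic AMS sources achieves the rate $\delta$ either.
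\end{enumerate}
A union bound over $n$ would require $\sum_n\varepsilon_n/\delta_n<\infty$, which never holds when $d=1$. Our proof rests instead on an inequality for commuting contractions. It bounds the average over any cube in terms of the averages over cubes of one order of magnitude.

\begin{remark}
The qualitative ingredients of the decomposition are known in much greater generality. Ergodic components of arbitrary measures are provided by a theorem of Kechris, see Louveau and Mokobodzki \cite{LM} and also Raugi \cite{Rau}. Convergence of averages in total variation belongs to the theory of shift-coupling of Aldous and Thorisson \cite{AT}, extended to semigroups by Georgii \cite{Geo}. We therefore make no claim of novelty for the qualitative passage from $d=1$ to $d>1$. Rates for a fixed vector in the mean ergodic theorem are also classical. See Butzer and Westphal \cite{BW} and Adams and Rosenblatt \cite{AR} for one operator, and Cohen and Lin \cite{CL} for the extreme rate with two commuting operators. We know of no earlier result of the kind listed in 1--3.
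\end{remark}

Section~\ref{s.results} fixes the notation and states the two theorems and the inequality for contractions, Lemma~\ref{l.key}. After the preliminaries of Section~\ref{s.pre}, this lemma is proved in Section~\ref{s.key}. Section~\ref{s.pre2} collects facts on conditional probabilities and on rates. The theorems are proved in Sections~\ref{s.main} and~\ref{s.test}, and discussed in Section~\ref{s.disc}. An algebraic identity and the construction of the binary sources are treated in the two appendices.

\section{Basic Notations and Statement of Results}\label{s.results}

Fix $d\ge1$, and put $\N=\{0,1,\dots\}$ and $K_n=\{0,\dots,n-1\}^d$. For commuting linear contractions $U_1,\dots,U_d$ of a normed space we write
\[
U^i=U_1^{i_1}\cdots U_d^{i_d},\qquad S_n=\sum_{i\in K_n}U^i,\qquad A_n=n^{-d}S_n\qquad(n\ge1).
\]

Let $(\Omega,\cB)$ be a \emph{standard space}, that is, a measurable space isomorphic to a Borel subset of a Polish space. Let $T_1,\dots,T_d:\Omega\to\Omega$ be commuting measurable maps, not necessarily invertible. They induce commuting contractions $U_r\mu=\mu\circ T_r^{-1}$ of the finite signed measures, normed by $\|\mu\|=|\mu|(\Omega)$. The \emph{invariant} events, those with $T_r^{-1}I=I$ for all $r$, form a $\sigma$-algebra $\cI$.

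A probability measure $P$ is \emph{stationary} if $U_rP=P$ for all $r$, and \emph{ergodic} if it takes only the values $0$ and $1$ on $\cI$. It is \emph{AMS} if there is a probability measure $\bar P$, its \emph{stationary mean}, with $A_nP(B)\to\bar P(B)$ for every $B\in\cB$. The measure $\bar P$ is stationary and agrees with $P$ on $\cI$. We put
\[
\Delta_n(P)=\|A_nP-\bar P\|=2\sup_{B\in\cB}|A_nP(B)-\bar P(B)|.
\]
A \emph{source} with standard alphabet $\mathsf A$ is a probability measure on $\Omega=\mathsf A^{\II}$, the $T_r$ being the coordinate shifts. Here $\II=\N^d$ (one-sided) or $\II=\Z^d$ (two-sided). The source is \emph{binary} if $\mathsf A=\{0,1\}$. Throughout,
\[
\kappa(n,m)=\min\{1,m/n\}^d,\qquad R=2^d,\qquad L=2R+1 .
\]

\begin{theorem}\label{t.main}
Let $P$ be AMS relative to $d$ commuting measurable maps of a standard space, and let $(P_\omega)$ be a regular conditional probability of $P$ given $\cI$. There is $E\in\cI$ with $P(E)=1$ such that $P_\omega$ is ergodic and AMS for every $\omega\in E$, and the following hold.
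\begin{enumerate}
\item[(a)] $P_{T_r\omega}=P_\omega$ for all $r$ and $\omega$.
\item[(b)] $P(B)=\int P_\omega(B)\,dP(\omega)$ for all $B\in\cB$.
\item[(c)] For $f\in L_1(P)$, the function $\omega\mapsto\int f\,dP_\omega$ is defined almost everywhere, lies in $L_1(P)$, and has integral $\int f\,dP$.
\item[(d)] $\int_E\Delta_n(P_\omega)\,dP(\omega)=\Delta_n(P)$ for all $n\ge1$.
\item[(e)] With a constant $C$ depending only on $d$, for all $n\ge1$,
\[
\int_E\ \sup_{m\ge1}\kappa(n,m)\Delta_m(P_\omega)\,dP(\omega)\le C\max_{n\le j\le Ln}\Delta_j(P).
\]
In particular,
\[
\sup_{m\ge n}\Delta_m(P)\le\int_E\sup_{m\ge n}\Delta_m(P_\omega)\,dP(\omega)\le C\sup_{m\ge n}\Delta_m(P).
\]
For $d=1$ one can take $C=4$.
\end{enumerate}
\end{theorem}

For $d=1$, and without (d) and (e), this is the main theorem of \cite{Sch}. To state what (e) implies for individual components we need two definitions.

\begin{definition}\label{d.rate}
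A \textbf{rate} is a positive nonincreasing sequence $\varepsilon=(\varepsilon_n)_{n\ge1}$ with limit $0$ such that $n^d\varepsilon_n$ is nondecreasing. Its \textbf{skeleton} $(n_k)$ starts at $n_0=1$, and $n_{k+1}$ is the least $n>n_k$ with
\begin{equation}\label{e.skel}
\varepsilon_n\le\tfrac12\varepsilon_{n_k}\quad\text{and}\quad n^d\varepsilon_n\ge2n_k^d\varepsilon_{n_k}.
\end{equation}
If there is no such $n$, the skeleton ends at $n_k$.
\end{definition}

The skeleton is finite exactly when $n^d\varepsilon_n$ is bounded. The monotonicity conditions are natural: for every nonstationary AMS measure, $\sup_{m\ge n}\Delta_m(P)$ is a rate up to constant factors (Remark~\ref{r.rates}).

\begin{definition}
An \textbf{ergodic representation} of $P$ consists of a probability space $(Y,\nu)$ and ergodic AMS measures $Q_y$, $y\in Y$, such that for every $B\in\cB$ the map $y\mapsto Q_y(B)$ is measurable and $P(B)=\int Q_y(B)\,d\nu(y)$.
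\end{definition}

Theorem~\ref{t.main} provides one such representation. Unlike in the stationary case there are usually many others, since an ergodic AMS measure remains ergodic and AMS when it is conditioned on an event.

\begin{theorem}\label{t.test}
Let $\varepsilon,\delta$ be rates, let $(n_k)$ be the skeleton of $\varepsilon$, and put
\[
\Sigma(\varepsilon,\delta)=\sum_k\frac{\varepsilon_{n_k}}{\delta_{n_k}} .
\]
\begin{enumerate}
\item[(a)] Suppose $\Sigma(\varepsilon,\delta)<\infty$. If $P$ is as in Theorem~\ref{t.main} and $\Delta_n(P)\le c\,\varepsilon_n$ for all $n$, then
\begin{equation}\label{e.test}
\int_E\sup_{n\ge1}\frac{\Delta_n(P_\omega)}{\delta_n}\,dP(\omega)\le4^{d+2}\,C\,c\,\Sigma(\varepsilon,\delta).
\end{equation}
In particular, $\Delta_n(P_\omega)=O(\delta_n)$ for almost every $\omega$.
\item[(b)] Suppose $\Sigma(\varepsilon,\delta)=\infty$. For either choice of $\II$ there is a binary AMS source $P$ with $\Delta_n(P)=O(\varepsilon_n)$ such that, in \textbf{every} ergodic representation of $P$,
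\[
\limsup_{n\to\infty}\frac{\Delta_n(Q_y)}{\delta_n}=\infty\quad\text{for $\nu$-almost every }y.
\]
\end{enumerate}
\end{theorem}

\begin{corollary}\label{c.power}
Consider the AMS measures of Theorem~\ref{t.main}.
\begin{enumerate}
\item[(a)] Let $0<\alpha<d$ and $\beta\ge0$. The bound $\Delta_n(P)=O(n^{-\alpha})$ always implies $\Delta_n(P_\omega)=O(n^{-\alpha}(\log n)^\beta)$ almost surely if and only if $\beta>1$.
\item[(b)] For a rate $\varepsilon$, the bound $\Delta_n(P)=O(\varepsilon_n)$ always implies $\Delta_n(P_\omega)=O(\varepsilon_n)$ almost surely if and only if $\varepsilon_n=O(n^{-d})$.
\end{enumerate}
\end{corollary}

The next lemma is the main tool. It involves neither measures nor any geometric assumption on the space.

\begin{lemma}\label{l.key}
There is a constant $C'$, depending only on $d$, with the following property. If $U_1,\dots,U_d$ are commuting linear contractions of a normed space, then for every vector $x$ and all $m,n\ge1$,
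\[
\kappa(n,m)\,\|A_mx\|\le\frac{C'}{n}\sum_{j=n}^{Ln}\|A_jx\| .
\]
\end{lemma}

The right side does not depend on $m$ and is linear in the norms $\|A_jx\|$. This is what allows us to exchange a supremum and an integral.

\section{Preliminaries}\label{s.pre}

\subsection{Polynomials in Commuting Contractions}

For a real polynomial $p$, let $|p|$ be the sum of the absolute values of its coefficients. If commuting contractions are substituted for the variables, the resulting operator has norm at most $|p|$.

We use two relations between the sums $S_n$. First, $K_{qj}$ is a disjoint union of $q^d$ translates of $K_j$, so that
\begin{equation}\label{e.tile}
\|S_{qj}x\|\le q^d\|S_jx\|\qquad(q,j\ge1).
\end{equation}
The second recovers a cube from larger cubes, although the $U_r$ need not be invertible. Its proof is in Appendix~\ref{a.alg}.

\begin{lemma}\label{l.rec}
There is $C_0\ge1$, depending only on $d$, such that in the setting of Lemma~\ref{l.key}
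\[
\|S_mx\|\le C_0\sum_{k=1}^{R}\|S_{m+kh}x\|\qquad\text{for all }m,h\ge1 .
\]
\end{lemma}

\subsection{Convergence of Measures}

For $d=1$ the following is Lemma~1 of \cite{Sch}; see also \cite{AT,Geo}. The proof we give is the classical argument of Yosida and Kakutani \cite[Ch.~2]{Kre}.

\begin{lemma}\label{l.tv}
If $P$ is AMS, then $\Delta_n(P)\to0$.
\end{lemma}

\begin{proof}
Let $Q$ be a probability measure dominating $\bar P$ and the countably many $U^iP$. The densities of the $A_nP$ are bounded in $L_1(Q)$, and simple functions are dense in $L_\infty(Q)$. Hence these densities converge weakly to the density of $\bar P$. Given $\eta>0$, Mazur's theorem yields a finite convex combination $\mu$ of the $U^iP$ with $\|\mu-\bar P\|<\eta$. Since $\|A_n(P-U^iP)\|\le2(i_1+\dots+i_d)/n$, we have $\|A_n(P-\mu)\|\to0$. Finally $A_n\bar P=\bar P$, so $\Delta_n(P)\le\|A_n(P-\mu)\|+\eta$.
\end{proof}

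\section{Proof of Lemma~\ref{l.key}}\label{s.key}

Put $a_j=\|S_jx\|$ and, for real $t\ge1$,
\[
M(t)=\max_{1\le j\le t}a_j,\qquad\psi(t)=t^{-d}M(t).
\]
We prove two estimates:
\begin{align}
\psi(n)&\le\frac{C_0RL^d}{n}\sum_{j=n}^{Ln}\|A_jx\|&&\text{for integers }n\ge1,\label{e.avg}\\
\psi(N)&\le C_2\,\psi(t)&&\text{for real }N\ge t\ge1,\label{e.mono}
\end{align}
where $C_2\ge1$ depends only on $d$. They imply the lemma. Indeed, $\kappa(n,m)\|A_mx\|$ equals $n^{-d}a_m\le\psi(n)$ if $m\le n$, and it is at most $\psi(m)\le C_2\psi(n)$ if $m\ge n$.

\paragraph{Proof of (\ref{e.avg}).}
Let $m\le n$, and average Lemma~\ref{l.rec} over $h=n,\dots,2n-1$. For fixed $k\le R$, the numbers $m+kh$ are distinct and lie in $[n,Ln]$. Therefore
\[
a_m\le\frac{C_0R}{n}\sum_{j=n}^{Ln}a_j\le\frac{C_0R(Ln)^d}{n}\sum_{j=n}^{Ln}\|A_jx\|.
\]
Now take the maximum over $m\le n$.

\paragraph{Proof of (\ref{e.mono}).}
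Inequality (\ref{e.tile}) helps only when the side length has a divisor of suitable size. We arrange this for all $R$ side lengths in Lemma~\ref{l.rec} at once, by means of the moduli familiar from G\"odel's $\beta$-function.

Put $D=1+R\cdot R!$, let $b\ge1$ be an integer with
\begin{equation}\label{e.b}
(Db)^R\le N,
\end{equation}
and set $q_k=1+k\,R!\,b$ for $1\le k\le R$. Then $b\le q_k\le Db$, and $q_k$ is coprime to $R!\,b$, in particular to $k$. The $q_k$ are pairwise coprime, because a common prime factor of $q_k$ and $q_l$ with $k<l$ would divide $(l-k)R!\,b$, and hence $R!\,b$.

Let $1\le m\le N$. By the Chinese remainder theorem there is $h$ with $1\le h\le q_1\cdots q_R\le N$ such that
\[
m+kh=q_kj_k\qquad(1\le k\le R)
\]
for integers $j_k$. These satisfy $1\le j_k\le(R+1)N/b$. By (\ref{e.tile}), $a_{m+kh}$ is bounded both by $j_k^da_{q_k}$ and by $q_k^da_{j_k}$. So, whenever (\ref{e.b}) holds, Lemma~\ref{l.rec} gives
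\begin{align}
M(N)&\le C_0R\,\bigl((R+1)N/b\bigr)^d\,M(Db),\label{e.far}\\
M(N)&\le C_0R\,(Db)^d\,M\bigl((R+1)N/b\bigr).\label{e.near}
\end{align}

Put $H=2D(R+1)$, $C_1=C_0RH^d$ and $t_0=H^{2R}$. Suppose first that $N\ge t\ge t_0$. There are three cases.
\begin{enumerate}
\item $N\ge t^R$. Take $b=\lfloor t/D\rfloor$. Then $Db\le t$, so (\ref{e.b}) holds, and $b\ge t/(2D)$. Now (\ref{e.far}) gives $\psi(N)\le C_1\psi(t)$.
\item $N\le t^{1+1/(2R)}$. Take $b=\lceil(R+1)N/t\rceil$. Then
\[
Db\le HN/t\le Ht^{1/(2R)}\le t^{1/R},
\]
so (\ref{e.b}) holds. As $(R+1)N/b\le t$, inequality (\ref{e.near}) gives $\psi(N)\le C_1\psi(t)$.
\item $t^{1+1/(2R)}<N<t^R$. Bernoulli's inequality gives $(1+\frac1{2R})^{2R^2}>R$. Thus $N$ is reached from $t$ by at most $2R^2$ steps of the kind in case~2, and $\psi(N)\le C_1^{2R^2}\psi(t)$.
\end{enumerate}
If $t<t_0$, we use $a_j\le j^da_1$ to obtain $\psi(N)\le a_1\le t_0^d\psi(t)$. This proves (\ref{e.mono}) with $C_2=\max\{t_0^d,C_1^{2R^2}\}$, and with it the lemma.\qed

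\begin{remark}\label{r.one}
For $d=1$ there is a shortcut in the spirit of approximation by coboundaries \cite{BW,AR}. Expanding $S_{m+j}$ in two ways gives $S_m=U^jS_m+(1-U^m)S_j$. Averaging over $j=n,\dots,2n-1$, we find
\[
S_m=U^nS_mA_n+(1-U^m)\,\frac1n\sum_{j=n}^{2n-1}S_j .
\]
Apply this to $x$, take norms and divide by $\max\{m,n\}$:
\begin{equation}\label{e.one}
\kappa(n,m)\|A_mx\|\le\|A_nx\|+\frac2{n^2}\sum_{j=n}^{2n-1}j\,\|A_jx\|.
\end{equation}
The coefficients on the right add up to less than $4$. For $d>1$, using this identity in each coordinate produces sums over rectangles, which are not among the quantities $\|A_jx\|$.
\end{remark}

\begin{remark}\label{r.rates}
Let $P$ be AMS and not stationary. Then $\Delta_1(P)>0$, and by Lemma~\ref{l.tv} the sequence $\varepsilon_n=\sup_m\kappa(n,m)\Delta_m(P)$ is a rate. Lemma~\ref{l.key} with $x=P-\bar P$ shows that
\[
\sup_{m\ge n}\Delta_m(P)\le\varepsilon_n\le C'L\sup_{m\ge n}\Delta_m(P).
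\]
\end{remark}

\section{Preliminaries II}\label{s.pre2}

\subsection{Conditional Probabilities}

We use two facts about standard spaces \cite{Par}. First, $\cB$ is generated by a countable field $\cF$. Second, every probability measure $P$ has a \emph{regular conditional probability} given $\cI$. This is a family of probability measures $P_\omega$ such that $\omega\mapsto P_\omega(B)$ is $\cI$-measurable and
\begin{equation}\label{e.rcp}
P(I\cap B)=\int_IP_\omega(B)\,dP(\omega)\qquad(I\in\cI,\ B\in\cB).
\end{equation}
For $f\in L_1(P)$, the function $\omega\mapsto\int f\,dP_\omega$ is then a version of the conditional expectation of $f$ given $\cI$.

\begin{lemma}\label{l.norm}
Let $\sigma$ and $\sigma_\omega$, $\omega\in\Omega$, be finite signed measures with $\sup_\omega\|\sigma_\omega\|<\infty$. Suppose that $\omega\mapsto\sigma_\omega(B)$ is $\cI$-measurable and that $\sigma(I\cap B)=\int_I\sigma_\omega(B)\,dP(\omega)$ for all $I\in\cI$ and $B\in\cB$. Then $\omega\mapsto\|\sigma_\omega\|$ is $\cI$-measurable and $\|\sigma\|=\int\|\sigma_\omega\|\,dP(\omega)$.
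\end{lemma}

\begin{proof}
Enumerate $\cF$ as $F_1,F_2,\dots$. Approximating a Hahn decomposition by sets from $\cF$ shows that $\|\tau\|=\sup_k(\tau(F_k)-\tau(F_k^c))$ for every finite signed measure $\tau$. This gives the measurability and the inequality ``$\le$''.

For $\eta>0$, let $I_k\in\cI$ be the set of $\omega$ for which $k$ is the first index with $\sigma_\omega(F_k)-\sigma_\omega(F_k^c)>\|\sigma_\omega\|-\eta$. The $I_k$ partition $\Omega$, so
\[
\|\sigma\|\ge\sum_k\bigl(\sigma(I_k\cap F_k)-\sigma(I_k\cap F_k^c)\bigr)\ge\int\|\sigma_\omega\|\,dP(\omega)-\eta.\qedhere
\]
\end{proof}

\subsection{Rates and Their Skeletons}

Skeletons are the discretizing sequences of quasiconcave functions, which go back to Oskolkov and Janson; see \cite{BK,GP}. The next lemma is a standard property of such sequences. We prove it in the form we need.

\begin{lemma}\label{l.skel}
If $\varepsilon$ is a rate with skeleton $(n_k)$, then for all $n\ge1$
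\[
2^{-d-1}\varepsilon_n\le\sum_k\kappa(n,n_k)\,\varepsilon_{n_k}\le4\varepsilon_n .
\]
\end{lemma}

\begin{proof}
The sum equals $n^{-d}\sum_{n_k\le n}n_k^d\varepsilon_{n_k}+\sum_{n_k>n}\varepsilon_{n_k}$. By (\ref{e.skel}) and comparison with a geometric series, each of the two parts is at most $2\varepsilon_n$.

For the lower bound, let $k$ be the largest index with $n_k\le n$. If $n^d\varepsilon_n<2n_k^d\varepsilon_{n_k}$, the $k$th term exceeds $\varepsilon_n/2$. Otherwise $n>n_k$, and the second condition in (\ref{e.skel}) holds from $n$ onwards. As $\varepsilon$ tends to $0$, the index $n_{k+1}$ exists. The integer $n'=n_{k+1}-1\ge n$ must violate the first condition, so $\varepsilon_{n'}>\varepsilon_{n_k}/2\ge\varepsilon_n/2$. The term of index $k+1$ is then $\varepsilon_{n'+1}\ge2^{-d}\varepsilon_{n'}\ge2^{-d-1}\varepsilon_n$.
\end{proof}

\section{Proof of Theorem~\ref{t.main}}\label{s.main}

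\subsection{Sketch of the Proof Strategy}

Property (a) holds because the level sets of $\omega\mapsto P_\omega(B)$ are invariant. Properties (b) and (c) are the facts on conditional probabilities recalled above.

As in \cite{Sch}, the candidate for the stationary mean of $P_\omega$ is $\bar P_\omega$, where $(\bar P_\omega)$ is a regular conditional probability of $\bar P$ given $\cI$. Since $P=\bar P$ on $\cI$, an $\cI$-measurable function may be integrated against either measure. Step~1 computes the expected distance between $A_nP_\omega$ and $\bar P_\omega$. Step~2 applies Lemma~\ref{l.key} to each component, which gives both the maximal inequality and the AMS property. Step~3 is the classical verification of ergodicity.

\subsection{Step 1}

For $I\in\cI$ we have $T_r^{-1}(I\cap B)=I\cap T_r^{-1}B$. Hence (\ref{e.rcp}) yields, for $i\in\N^d$,
\[
U^iP(I\cap B)=\int_IU^iP_\omega(B)\,dP,\qquad U^i\bar P(I\cap B)=\int_IU^i\bar P_\omega(B)\,dP .
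\]
Apply Lemma~\ref{l.norm} to $\sigma=U_r\bar P-\bar P=0$ and $\sigma_\omega=U_r\bar P_\omega-\bar P_\omega$. It shows that
\[
E_1=\{\omega:\bar P_\omega\text{ is stationary}\}
\]
is an invariant event of probability one. Apply it again to $\sigma=A_nP-\bar P$. The functions $e_n(\omega)=\|A_nP_\omega-\bar P_\omega\|$ are then $\cI$-measurable, and
\begin{equation}\label{e.mean}
\int e_n\,dP=\Delta_n(P).
\end{equation}

\subsection{Step 2}

Define the $\cI$-measurable functions
\begin{equation}\label{e.rho}
\rho_n(\omega)=\sup_{m\ge1}\kappa(n,m)\,e_m(\omega).
\end{equation}
For $\omega\in E_1$ we have $e_m(\omega)=\|A_m(P_\omega-\bar P_\omega)\|$. Lemma~\ref{l.key} therefore gives $\rho_n\le C'n^{-1}\sum_{j=n}^{Ln}e_j$ on $E_1$. By (\ref{e.mean}),
\begin{equation}\label{e.max}
\int\rho_n\,dP\le C\max_{n\le j\le Ln}\Delta_j(P)
\end{equation}
with $C=C'L$. For $d=1$, inequality (\ref{e.one}) gives the same with $C=4$.

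The right side of (\ref{e.max}) tends to $0$ by Lemma~\ref{l.tv}, and $\rho_n$ is nonincreasing in $n$. So the invariant event $E_2=E_1\cap\{\rho_n\to0\}$ has probability one. For $\omega\in E_2$ we have $e_n(\omega)\le\rho_n(\omega)\to0$. Thus $P_\omega$ is AMS with stationary mean $\bar P_\omega$, and $\Delta_n(P_\omega)=e_n(\omega)$. Now (d) is (\ref{e.mean}), the upper bounds in (e) follow from (\ref{e.max}), and the lower bound in (e) follows from (d).

\subsection{Step 3}

For $F\in\cF$ put $g_{F,n}=n^{-d}\sum_{i\in K_n}1_F\circ T^i$, where $T^i=T_1^{i_1}\cdots T_d^{i_d}$. By the mean ergodic theorem for commuting isometries of a Hilbert space \cite[Ch.~6]{Kre}, the $g_{F,n}$ converge in $L_2(\bar P)$. Their upper limit along an almost everywhere convergent subsequence is $\cI$-measurable, since $|g_{F,n}\circ T_r-g_{F,n}|\le1/n$. Moreover,
\begin{equation}\label{e.stat}
\int_Ig_{F,n}\,d\mu=\mu(I\cap F)\qquad\text{for stationary $\mu$ and }I\in\cI.
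\end{equation}
Hence the limit is the function $\omega\mapsto\bar P_\omega(F)$. Consequently the $\cI$-measurable functions
\[
v_{F,n}(\omega)=\int g_{F,n}^2\,d\bar P_\omega-\bar P_\omega(F)^2
\]
have integrals tending to $0$. For $\omega\in E_1$, the number $v_{F,n}(\omega)$ is the variance of $g_{F,n}$ under $\bar P_\omega$, so it is nonnegative. By Fatou's lemma, the invariant event
\[
E=E_2\cap\bigcap_{F\in\cF}\{\liminf_nv_{F,n}=0\}
\]
has probability one.

Let $\omega\in E$ and $I\in\cI$. By (\ref{e.stat}) and the Cauchy--Schwarz inequality,
\[
|\bar P_\omega(I\cap F)-\bar P_\omega(I)\bar P_\omega(F)|\le v_{F,n}(\omega)^{1/2}
\]
for all $n$. So the left side vanishes for all $F\in\cF$, and therefore for all $F\in\cB$. Taking $F=I$ gives $\bar P_\omega(I)\in\{0,1\}$. As $P_\omega$ agrees with its stationary mean on $\cI$, it is ergodic.\qed

\section{Proof of Theorem~\ref{t.test}}\label{s.test}

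\subsection{The Convergent Case}

Assume first that $n^d\delta_n\to\infty$. Then $\delta^*_n=1/(n^d\delta_n)$ is a rate. Let $(m_l)$ be its skeleton. Since $n^d\kappa(n,m)=m^d\kappa(m,n)$, Lemma~\ref{l.skel} for $\delta^*$ reads
\begin{equation}\label{e.dual}
\frac{2^{-d-1}}{\delta_n}\le\sum_l\frac{\kappa(m_l,n)}{\delta_{m_l}}\le\frac4{\delta_n}.
\end{equation}
The left inequality and (\ref{e.rho}) give, for $\omega\in E$,
\[
\sup_n\frac{\Delta_n(P_\omega)}{\delta_n}\le2^{d+1}\sum_l\frac{\rho_{m_l}(\omega)}{\delta_{m_l}} .
\]
By (\ref{e.max}) we have $\int\rho_m\,dP\le Cc\,\varepsilon_m$. Lemma~\ref{l.skel} for $\varepsilon$ and the right inequality in (\ref{e.dual}) give
\[
\sum_l\frac{\varepsilon_{m_l}}{\delta_{m_l}}\le2^{d+1}\sum_k\varepsilon_{n_k}\sum_l\frac{\kappa(m_l,n_k)}{\delta_{m_l}}\le2^{d+3}\,\Sigma(\varepsilon,\delta).
\]
Together these prove (\ref{e.test}).

For general $\delta$, apply this to the rates $\delta_n+\eta n^{-d/2}$ with $\eta>0$. Their series are at most $\Sigma(\varepsilon,\delta)$. Let $\eta\downarrow0$ and use monotone convergence.\qed

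\subsection{The Divergent Case}

Let $\Theta$ be the set of irrational numbers in $(0,1)$, with Lebesgue measure. The following lemma is proved in Appendix~\ref{a.ex}.

\begin{lemma}\label{l.ex}
Let $w_m:\Theta\to[0,1]$, $m\ge1$, be Borel functions with $\sum_m\int w_m\,d\theta<\infty$. For either choice of $\II$ there is a binary AMS source $P$ with the following properties.
\begin{enumerate}
\item[(i)] $\Delta_n(P)\le4^d\sum_m\kappa(n,m)\int w_m\,d\theta$ for all $n$.
\item[(ii)] For every ergodic representation of $P$ there is a uniformly distributed measurable map $\theta:Y\to\Theta$ such that, for $\nu$-almost every $y$,
\[
\Delta_n(Q_y)\ge2^{-d}w_n(\theta(y))\quad\text{for all }n.
\]
\end{enumerate}
\end{lemma}

Suppose $\Sigma(\varepsilon,\delta)=\infty$, and put
\[
t_k=\varepsilon_{n_k}/\delta_{n_k},\qquad\Lambda_k=t_0+\dots+t_k,\qquad p_k=t_k/\Lambda_k\in(0,1].
\]
Then $\Lambda_k\to\infty$. Also $\sum_kp_k=\infty$, because $\sum_{j<k\le l}p_k\ge1-\Lambda_j/\Lambda_l$. Choose independent Borel sets $\Xi_k\subset\Theta$ of measure $p_k$. Set
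\[
w_{n_k}=\min\{1,\Lambda_k\delta_{n_k}\}\,1_{\Xi_k},
\]
and $w_m=0$ for $m$ outside the skeleton. Then $\int w_{n_k}\,d\theta\le\varepsilon_{n_k}\le2^{-k}\varepsilon_1$, so Lemma~\ref{l.ex} applies. By (i) and Lemma~\ref{l.skel}, the resulting source satisfies $\Delta_n(P)\le4^{d+1}\varepsilon_n$.

For almost every $\theta$ we have $\sum_kw_{n_k}(\theta)<\infty$. By the second Borel--Cantelli lemma, almost every $\theta$ also lies in infinitely many $\Xi_k$. For such $\theta$, we get $w_{n_k}(\theta)=\Lambda_k\delta_{n_k}$ infinitely often. So by (ii), in every ergodic representation and for almost every $y$,
\[
\Delta_{n_k}(Q_y)/\delta_{n_k}\ge2^{-d}\Lambda_k\quad\text{for infinitely many }k.
\]
This proves Theorem~\ref{t.test}(b).\qed

\subsection{Proof of Corollary~\ref{c.power}}

The skeleton of $\varepsilon_n=n^{-\alpha}$ satisfies $n_{k+1}=\lceil\gamma n_k\rceil$, where $\gamma=2^{1/\min\{\alpha,d-\alpha\}}$. Hence $\log n_k$ lies between two positive multiples of $k$. For a large constant $a$, the sequence $\delta_n=n^{-\alpha}(\log(n+a))^\beta$ is a rate, and $\Sigma(\varepsilon,\delta)$ is finite exactly when $\sum_{k\ge1}k^{-\beta}$ is. This gives (a).

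For (b), note that $\Sigma(\varepsilon,\varepsilon)$ is the number of points in the skeleton of $\varepsilon$. It is finite exactly when $n^d\varepsilon_n$ is bounded.\qed

\section{Discussion}\label{s.disc}

Theorem~\ref{t.main} turns an estimate for a source over one range of block lengths into an estimate for most components at all larger block lengths. Let $\eta>0$. Outside an invariant event of probability at most $C\eta^{-1}\max_{n\le j\le Ln}\Delta_j(P)$, we have
\[
\Bigl|\,m^{-d}\sum_{i\in K_m}\int f\circ T^i\,dP_\omega-\int f\,d\bar P_\omega\Bigr|\le\eta\,\sup|f|
\]
for all $m\ge n$ and all bounded measurable $f$. For instance, $f$ may be the distortion of a sliding-block code under a bounded distortion measure. The exceptional event does not depend on the code.

Theorem~\ref{t.test} shows that the resulting almost sure rates cannot be improved. The counterexamples include two-sided sources, so the loss is not caused by a lack of invertibility.

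We have not tried to optimize the constants, which are large for $d>1$. Lemma~\ref{l.key} uses both commutativity and the product structure of cubes, and we make no claim about other averaging sets or about noncommutative actions.

\appendix

\section{Proof of Lemma~\ref{l.rec}}\label{a.alg}

In the polynomial ring $\R[u_1,\dots,u_d,v_1,\dots,v_d]$ put
\[
g_k=\prod_{r=1}^d(1-u_rv_r^k)\qquad(k\ge0).
\]
This sequence satisfies a linear recurrence of order $2^d$, a device known from work on the covering theorem of Crittenden and Vanden Eynden \cite{CV}. We need to run the recurrence backwards without dividing by the $v_r$. More precisely, we claim that $g_0$ lies in the ideal $\mathfrak a$ generated by $g_1,\dots,g_R$.

Suppose not. Then the ideal $\{p:pg_0\in\mathfrak a\}$ is proper, so it is contained in a maximal ideal $\mathfrak m$. Let $J=\{r:v_r\notin\mathfrak m\}$. Write $g_k=g_k'g_k''$, where $g_k'$ is the product of the factors with $r\in J$ and $g_k''$ is the product of the others. For $k\ge1$ we have $g_k''\equiv1$ modulo $\mathfrak m$.

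For $W\subset J$ let $u_W=\prod_{r\in W}u_r$ and $v_W=\prod_{r\in W}v_r$. Put $\ell=2^{|J|}\le R$ and
\[
\chi(t)=\prod_{W\subset J}(t-v_W)=\sum_{k=0}^{\ell}c_kt^k .
\]
Since $g_k'=\sum_{W\subset J}(-1)^{|W|}u_Wv_W^k$, we obtain
\[
\sum_{k=0}^\ell c_kg_k'=\sum_{W\subset J}(-1)^{|W|}u_W\,\chi(v_W)=0 .
\]
Multiply this by $g_1''\cdots g_\ell''$. The term of index $k\ge1$ becomes a multiple of $g_k$. So $p=c_0g_1''\cdots g_\ell''$ satisfies $pg_0'\in\mathfrak a$, hence $pg_0\in\mathfrak a$, and hence $p\in\mathfrak m$. But $c_0=\pm\prod_Wv_W$ is a product of elements outside $\mathfrak m$, and $g_1'',\dots,g_\ell''$ also lie outside $\mathfrak m$. As $\mathfrak m$ is prime, $p\notin\mathfrak m$. This contradiction proves the claim.

Fix polynomials $p_1,\dots,p_R$, depending only on $d$, with $g_0=\sum_kp_kg_k$. Substitute $u_r=z_r^m$ and $v_r=z_r^h$. With $s_n(z)=\sum_{i\in K_n}z^i$, the polynomial $g_k$ turns into $s_{m+kh}(z)\prod_r(1-z_r)$. The common factor can be cancelled in the integral domain $\R[z_1,\dots,z_d]$. Substituting $U_r$ for $z_r$ then gives
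\[
S_m=\sum_{k=1}^Rp_k(U_1^m,\dots,U_d^m,U_1^h,\dots,U_d^h)\,S_{m+kh}.
\]
The lemma follows with $C_0=\max\{1,|p_1|,\dots,|p_R|\}$.\qed

\section{Proof of Lemma~\ref{l.ex}}\label{a.ex}

We construct densities on an odometer which vanish on large blocks, and then encode the odometer as a binary Toeplitz array. Every representation of the source has to avoid the same blocks, and this yields (ii).

\paragraph{The odometer.}
Let $X$ be the $d$th power of the compact group of $2$-adic integers, with Haar probability measure $\lambda$. Write $x_r=\sum_{s\ge0}x_r^{(s)}2^s$ for the coordinates of $x\in X$. Under $\lambda$ the digits $x_r^{(s)}$ are independent fair bits. We let $i\in\N^d$ act by $x\mapsto x+i$. As $\N^d$ is dense in $X$, the only stationary probability measure is $\lambda$. On densities with respect to $\lambda$, the action is $U^if(x)=f(x-i)$.

\paragraph{The coding.}
Let $c_0(\theta),c_1(\theta),\dots$ be the binary digits of $\theta\in\Theta$, and put $c_\infty(\theta)=0$. Let $\operatorname{val}(x)=\sup\{j:x\in2^jX\}$. Define a Borel map $\Phi:\Theta\times X\to\{0,1\}^{\II}$ by
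\[
\Phi(\theta,x)_i=c_{\operatorname{val}(x+i)}(\theta),
\]
and write $\Phi_\theta=\Phi(\theta,\cdot)$. Then $\Phi_\theta(x+i)=T^i\Phi_\theta(x)$.

The condition $\operatorname{val}(x+i)\ge j$ singles out one residue class of $i$ modulo $2^j$. Hence the frequency of ones of $\Phi(\theta,x)$ in $K_n$ tends to
\[
\varphi(\theta)=(1-2^{-d})\sum_{j\ge0}2^{-dj}c_j(\theta).
\]
The digits of an irrational number are not eventually constant, so $\varphi$ is strictly increasing on $\Theta$. For $\omega\in\{0,1\}^{\II}$, let $\vartheta(\omega)$ be the preimage under $\varphi$ of the upper frequency of ones in $\omega$ along the $K_n$. If there is no preimage, let $\vartheta(\omega)$ be a fixed point of $\Theta$. Then $\vartheta$ is a shift-invariant Borel function, and $\vartheta(\Phi(\theta,x))=\theta$.

Each $\Phi_\theta$ is injective. To see this, let $x\ne x'$ and $s=\operatorname{val}(x-x')$. Choose $j>s$ with $c_j(\theta)\ne c_s(\theta)$, and $i\in\N^d$ with $\operatorname{val}(x+i)=j$. Then $\operatorname{val}(x'+i)=s$, so the two arrays differ at $i$. It follows that $\Phi$ is injective. By the Lusin--Souslin theorem \cite[Thm.~15.1]{Kec}, it maps Borel sets to Borel sets.

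\paragraph{The source.}
For $m\ge1$, let $b_m=2^{s_m}$ be the power of two with $2m\le b_m<4m$. For fixed $\theta$ put
\[
B_m=\Bigl\{x:\sum_{t\ge1}2^{-t}x_1^{(s_m+t)}<w_m(\theta)\Bigr\},\qquad B_m'=B_m\setminus\bigcup_{l>m}B_l .
\]
Then $\lambda(B_m)=w_m(\theta)$. The sets $B_m'$ are disjoint, and $B_m'$ depends only on the digits in positions greater than $s_m$. Define
\[
h_m(x)=1_{B_m'}(x)\,(-1)^{x_1^{(s_m)}+\dots+x_d^{(s_m)}},\qquad f_\theta=1+\sum_mh_m .
\]
The $h_m$ have disjoint supports and integral zero. So $f_\theta$ is a probability density with values in $\{0,1,2\}$, and it is jointly Borel in $(\theta,x)$. Let $P$ and $\bar P$ be the images under $\Phi$ of $f_\theta(x)\,d\theta\,d\lambda(x)$ and $d\theta\,d\lambda(x)$, respectively.

\paragraph{Proof of (i).}
Let $G_m$ be the set of $x\in B_m'$ with $x_r^{(s_m)}=0$ for all $r$. Adding $b_m$ to a coordinate whose digit in position $s_m$ is zero changes only that digit. Therefore
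\[
h_m=\prod_{r=1}^d(1-U_r^{b_m})\,1_{G_m},\qquad\lambda(G_m)\le2^{-d}w_m(\theta).
\]
The polynomial $p(z)=(1+z+\dots+z^{n-1})(1-z^b)$ has $|p|=2\min\{n,b\}$. It follows that
\[
\|A_nh_m\|_{L_1(\lambda)}\le\min\{1,b_m/n\}^d\,w_m(\theta)\le4^d\kappa(n,m)\,w_m(\theta).
\]
Sum over $m$ and integrate over $\theta$. Taking images does not increase total variation, so $\|A_nP-\bar P\|$ obeys the bound in (i). This bound tends to $0$ by dominated convergence. Hence $P$ is AMS with stationary mean $\bar P$, and (i) holds.

\paragraph{Proof of (ii).}
Let $(Q_y)$ be an ergodic representation of $P$. By ergodicity, $\vartheta$ is $Q_y$-almost surely equal to the constant $\theta(y)=\int\vartheta\,dQ_y$. The law of $\theta(y)$ under $\nu$ is thus the law of $\vartheta$ under $P$, which is uniform. The measure $P$ is concentrated on the Borel set $\Phi(\{(\theta,x):f_\theta(x)>0\})$, and therefore so is almost every $Q_y$.

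Consequently, for almost every $y$ and with $\theta=\theta(y)$, we have $\sum_mw_m(\theta)<\infty$ and $Q_y=\mu\circ\Phi_\theta^{-1}$, where $\mu$ is a probability measure concentrated on $\{f_\theta>0\}$. Fix such a $y$. For Borel sets $V\subset X$ we have $A_n\mu(V)=A_nQ_y(\Phi_\theta V)$. So $\mu$ is AMS with stationary mean $V\mapsto\bar Q_y(\Phi_\theta V)$, and this mean must be $\lambda$. Thus
\begin{equation}\label{e.low}
\Delta_n(Q_y)\ge2\,|A_n\mu(V)-\lambda(V)|\qquad\text{for every Borel }V\subset X.
\end{equation}

We use the set
\[
V_n=\bigcup_{m\ge n}\bigl\{x:h_m(x)=-1\text{ and }x_r^{(s_m-1)}=1\text{ for all }r\bigr\}.
\]
By the first Borel--Cantelli lemma, $\lambda$-almost every $x$ lies in only finitely many $B_m$. So the $B_m'$ with $m\ge n$ cover $B_n$ up to a null set, and
\[
\lambda(V_n)=2^{-d-1}\sum_{m\ge n}\lambda(B_m')\ge2^{-d-1}w_n(\theta).
\]
Now let $x$ belong to the $m$th set in the union defining $V_n$, and let $i\in K_n$. For each $r$, the residue of $x_r$ modulo $b_m$ is at least $b_m/2\ge n>i_r$. Subtracting $i$ therefore leaves all digits in positions $\ge s_m$ unchanged. Hence $h_m(x-i)=-1$ and $f_\theta(x-i)=0$. It follows that
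\[
A_n\mu(V_n)=n^{-d}\sum_{i\in K_n}\mu(V_n-i)=0 .
\]
By (\ref{e.low}), $\Delta_n(Q_y)\ge2\lambda(V_n)\ge2^{-d}w_n(\theta(y))$ for all $n$.\qed

\end{document}
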